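# How Many Observations Does Truncated Regression Need When the Error Distribution Is Unknown?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewbel and Linton (2002) recover the derivatives of a truncated regression from two moments of the outcome, under an invertibility condition on the errors. We determine how far this method can be improved when the regression is linear in $d$ normal regressors with unknown mean and known covariance. Sample sizes are polynomial in $d$ and are stated up to factors $d^{o(1)}$. The error density, the mean outcome and the inverse selection probability are assumed to be at most $d^{o(1)}$.

Under invertibility, the two moment formula needs $d/\delta^2$ observations, where $\delta$ is its normalized denominator, and every estimator needs at least $d/\delta$. With or without invertibility, the best estimator making polynomially many statistical queries needs $d/\eta^2$, where $\eta$ measures how far the observed outcome is from exponential. For heavily truncated exponential errors, $d/\delta$ observations suffice, yet no such query estimator improves on the two moment formula.

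## 1 Introduction

In the truncated regression model a latent outcome is given by $Y^*=m(X^*)-e$, with $e$ independent of $X^*$, and a unit is recorded only if $Y^*>0$. An example is a survey of purchases that reaches only buyers. Write $(X,Y)$ for a recorded unit and $F$ for the unknown distribution function of $e$.

Let $R(x)=E(Y|X=x)$ and $T(x)=E(Y^2/2|X=x)$. Lewbel and Linton (2002, Theorem 4) show that

$$\nabla m=\frac{R\,\nabla T-T\,\nabla R}{R^2-T}.\tag{1}$$

They assume that $\tilde R(t)=\int_{-\infty}^tF(v)dv/F(t)$ is invertible, and they stress that the resulting estimators are easy to compute. The denominator of (1) vanishes when the outcome is exponential. It is small for many error distributions once truncation is heavy.

This paper asks whether a small denominator is a defect of the formula or a feature of the problem. We work in the submodel where $m$ is linear with slope $b\in\mathbb R^d$ and $X^*$ is normal with unknown mean and identity covariance. Let $\delta=1-E(Y^2)/[2(EY)^2]$, and let $\eta$ be the standard deviation of $E(b'X|Y)$, in units where $|b|=1$. Under the bounds in Assumption A2 below, and up to factors $d^{o(1)}$, we obtain three results.

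First, under invertibility the version of (1) for this submodel needs $d/\delta^2$ observations, and no estimator can manage with fewer than $d/\delta$, even if $F$ is known. The most that can be gained is therefore to replace $\delta^2$ by $\delta$.

Second, for every error distribution, the best statistical query estimator needs $d/\eta^2$ observations. These are the estimators that use the data through polynomially many averages, each trusted only up to its sampling error. The bound is attained by an explicit estimator that uses neither invertibility nor knowledge of $F$.

Third, the bound $d/\delta$ is sharp. For some errors our explicit estimator attains it. For exponential errors it is attained by a search over all directions, while the two moment formula is already the best statistical query estimator. Without invertibility, the gap between statistical query estimators and unrestricted ones can exceed every power of $d$.

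Estimators for truncated regression with unknown $F$ include Bhattacharya, Chernoff and Yang (1983), Honoré and Powell (1994), and Chen (2010). Chen replaces invertibility by a nonperiodicity condition on the hazard. These papers hold $d$ and $F$ fixed. The polynomial time guarantees of Daskalakis et al. (2019), Lee, Mehrotra and Zampetakis (2024), and Kouridakis et al. (2026) allow large $d$ but take the errors to be normal. Our estimators rest on Stein's identity and inverse regression, as in Chung and Goldberger (1984), Stoker (1986), and Li (1991).

Statistical queries are due to Kearns (1998), and we use the version of Feldman et al. (2017). Hiding a direction in normal data and expanding in Hermite polynomials is the method of Diakonikolas, Kane and Stewart (2017). Diakonikolas et al. (2024) apply it to unknown truncation sets. Damian et al. (2024) show that, for a fixed single index model, the cost is set by the first nonzero Hermite coefficient. Here the first coefficient is nonzero but small, and the new step is to prove that it controls the higher ones.

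The closest earlier quadratic gap is in Diakonikolas et al. (2025). They construct an error distribution with an atom of mass $\alpha$ for which untruncated regression costs at least about $\sqrt d/\alpha^2$ with statistical queries, against $d/\alpha$ without restriction. In our model the query bound holds for each error distribution and has the full factor $d$.

## 2 The Model and its Moment Identities

ASSUMPTION A1. $Y^*=b'(X^*-\mu)-e$, where $X^*\sim N(\mu,I_d)$, $\mu\in[-1,1]^d$ and $|b|=1$. The error is independent of $X^*$ and has distribution function $F$ and density $f$. The data are $n$ independent draws from the law of $(X^*,Y^*)$ given $Y^*>0$.

The intercept is absorbed in $e$, and $|b|=1$ fixes the unit of $Y$. Let $\pi=\Pr(Y^*>0)$.

ASSUMPTION A2. Limits are taken as $d\to\infty$, with $n\le d^{O(1)}$. The distribution $F$ may depend on $d$, and $\sup f$, $1/\pi$ and $EY$ are at most $M$, where $M=d^{o(1)}$.

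ASSUMPTION A3. $\tilde R$ is nondecreasing on $\{F>0\}$.

Assumptions A1 and A2 are maintained throughout, while A3 is imposed only where stated. Since $\tilde R$ is continuous and tends to infinity, Lewbel and Linton's invertibility condition implies A3.

We write $x\lesssim y$ for $x\le d^{o(1)}y$. An estimator is *consistent* if its Euclidean distance from $b$ tends to zero in probability, uniformly in $(b,\mu)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

Put $Z=b'(X-\mu)$, $V=Y-Z$ and $\nu(v)=f(-v)$. Then $(Z,V)$ has density $\phi(z)\nu(v)I(z+v>0)/\pi$. Also $X=\mu+bZ+G$, where $G\sim N(0,I_d-bb')$ is independent of $(Z,V)$. The density and survival function of $Y$ are

$$p(y)=\frac1\pi\int\phi(v-y)\nu(v)dv,\qquad S(y)=\frac1\pi\int\Phi(v-y)\nu(v)dv,\qquad y\ge0.$$

For every $h\ge0$ and every fixed $k$,

$$p\le M,\qquad Eh(X)\le M\,Eh(X^*),\qquad |p^{(k)}|\lesssim\sqrt S.\tag{2}$$

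The last bound follows from $|\phi^{(k)}|\le C_k\Phi^{1/2}$ and Jensen's inequality. By (2), $EY\ge1/(2M)$ and each fixed absolute moment of $Z$ is $\lesssim1$.

Let $\psi$ be absolutely continuous with $\psi(0)=0$, and suppose that it is Lipschitz or is a polynomial with $E\psi(Y)^2<\infty$. Its extension by zero to negative arguments is absolutely continuous, so normal integration by parts gives

$$E[(X-\mu)\psi(Y)]=b\,E\psi'(Y).\tag{3}$$

If $E\psi(Y)=0$, the unknown $\mu$ drops out. With $\bar R=EY$, $\bar T=EY^2/2$ and $\psi(y)=\bar Ry^2/2-\bar Ty$, we obtain

$$b=\frac{\bar R\,E(XY^2/2)-\bar T\,E(XY)}{\bar R^2-\bar T}.\tag{4}$$

This is (1) with $\mu$ in the role of the regressor. Indeed, with $m$ held fixed, the gradients of $\bar R$ and $\bar T$ in $\mu$ are the covariances of $X$ with $Y$ and $Y^2/2$. Define

$$\delta=1-\bar T/\bar R^2,\qquad \eta^2=\operatorname{var}E(Z|Y)=\operatorname{var}[p'(Y)/p(Y)].$$

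By (3) and the Cauchy–Schwarz inequality,

$$|E\psi'(Y)|\le\eta\,[E\psi(Y)^2]^{1/2}\quad\text{whenever }E\psi(Y)=0.\tag{5}$$

The function $p$ extends to a bounded analytic function on the real line. Hence $Y$ is never exactly exponential, and $\eta>0$.

**Lemma 1** *Under A3, $EY^j\le j!\bar R^j$ for all integers $j\ge1$, $0<\delta\le1/2$, and $\delta\lesssim\eta$.*

PROOF. Let $W(v)=\int_{-\infty}^{-v}F(t)dt$. Assumption A3 says that $W$ is log-concave. Convolution preserves log-concavity, so $E(Y-y)_+=(\phi*W)(y)/\pi$ is log-concave on $y\ge0$. It has value $\bar R$ and slope $-1$ at zero, so it is at most $\bar R\exp(-y/\bar R)$.

Integrating against $j(j-1)y^{j-2}$ gives the moment bounds. The bound for $j=2$ is strict because $Y$ is not exponential, so $\delta>0$. Jensen's inequality gives $\delta\le1/2$. Finally, (5) with the $\psi$ used in (4) gives $\bar R^2\delta\le C\eta\bar R^3$. ∎

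## 3 Estimation

Let $\tilde b$ be the sample analogue of (4). We call it the two moment estimator.

**Theorem 1** *Let A3 hold, let $n\ge d$, and fix $\epsilon>0$. If $n\ge d^{1+\epsilon}/\delta^2$, then $\tilde b$ is consistent. If $n\le d^{1-\epsilon}/\delta^2$, then $|\tilde b-b|\to\infty$ in probability.*

PROOF. All statements hold with probability tending to one. Let $\hat R$ and $\hat T$ be the sample moments, and put $\hat\psi(y)=\hat Ry^2/2-\hat Ty$. The numerator of $\tilde b$ is $n^{-1}\sum(X_i-\mu)\hat\psi(Y_i)$. By Lemma 1, (2) and Chebyshev's inequality, its component along $b$ and the denominator are both within $d^{o(1)}n^{-1/2}$ of $\bar R^2\delta$.

Given the $Y_i$, the orthogonal component is $N(0,n^{-1}\hat\sigma^2(I_d-bb'))$, where $\hat\sigma^2=n^{-1}\sum\hat\psi(Y_i)^2\lesssim1$. The quadratic $\hat\psi$ has leading coefficient $\gtrsim1$. Since $p\le M$, at least half of the $Y_i$ are at distance $1/(16M)$ or more from both of its roots. Hence $\hat\sigma\gtrsim1$, and the orthogonal component has length $\sqrt{d/n}$ up to factors $d^{o(1)}$. Both claims follow. ∎

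To approach the best ratio allowed by (5), we use a one parameter family of functions. Choose any tuning constant $s$ with $1\lesssim s\lesssim1$, and for $t\ge0$ let

$$\psi_t(y)=1-\exp[-s(y-t)_+].$$

Let $A(t)$, $B(t)$ and $C(t)$ be the expectations of $\psi_t'(Y)$, $\psi_t(Y)$ and $X\psi_t(Y)$, and let hats denote sample means. Put $\hat\Delta(t)=\hat A(t)\hat B(0)-\hat A(0)\hat B(t)$. Let $\hat t$ maximize

$$|\hat\Delta(t)|\big/[\hat S(t)+1/n]^{1/2}$$

over the grid $\{j/n^2:j=0,\dots,n^4\}$. The threshold estimator is

$$\hat b=\frac{\hat C(\hat t)\hat B(0)-\hat C(0)\hat B(\hat t)}{\hat\Delta(\hat t)}.\tag{6}$$

It takes polynomially many operations, and $\hat t$ is chosen from the outcomes alone.

**Theorem 2** *Fix $\epsilon>0$. If $n\ge d^{1+\epsilon}/\eta^2$, then $|\hat b-b|\lesssim\eta^{-1}\sqrt{d/n}$ with probability tending to one, uniformly in $(b,\mu)$. Assumption A3 is not required.*

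This theorem and its converse in Section 5 both depend on the next lemma. Define

$$\lambda=\frac{A(0)}{B(0)},\qquad D=A-\lambda B,\qquad\eta_0=\sup_{t\ge0}\frac{|D(t)|}{\sqrt{S(t)}}.$$

Let $h_k$ be the orthonormal Hermite polynomials. Put $\zeta_k(y)=E[h_k(Z-\lambda)|Y=y]$ and $\|\zeta_k\|^2=E\zeta_k(Y)^2$. Note that $\eta\le\|\zeta_1\|$.

**Lemma 2** *We have $B(0)\gtrsim1$, $\exp(\lambda^2)\lesssim1$ and $\eta_0\lesssim\eta$. For every fixed $k\ge1$ and $\epsilon\in(0,1)$,*

$$\|\zeta_k\|\lesssim\eta_0^{1-\epsilon}.$$

Thus no conditional moment of fixed order carries substantially more signal than the best single threshold. Lemma 2 and Theorem 2 are proved in the Appendix.

## 4 A Lower Bound Under Invertibility

**Theorem 3** *Let A3 hold, and fix $r\ge0$ and $\epsilon>0$. Suppose that $\delta\lesssim d^{-r}$ and $n\le d^{1+r-\epsilon}$. Then every estimator $\check b$, even one that uses $F$, satisfies*

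$$\inf_{b,\mu}\Pr(|\check b-b|\le1/2)\to0.$$

It is known that a distribution with decreasing mean residual life and small $\delta$ is close to exponential in Kolmogorov distance (Cheng and He, 1989). We need a bound in total variation for the joint law of $(X,Y)$, although $\delta$ depends only on the marginal law of $Y$.

PROOF. Take $W$ from the proof of Lemma 1. On the interval $(-\infty,v^*)$ where $W>0$, the function $\kappa=-W'/W$ is continuous and nondecreasing. Let

$$\rho=\phi/\Phi,\qquad\gamma=\bar R/\bar T,\qquad\omega=\Phi W/(\pi\bar T).$$

By Lemma 1, $1\lesssim\gamma\lesssim1$. Since $\int_0^\infty\phi(v-y)dy=\Phi(v)$ and $-W'(v)=F(-v)$, we have

$$\int\Phi W=\pi\bar T,\qquad\int\phi W=\int\Phi\kappa W=\pi\bar R,\qquad\int\phi\kappa W=\pi.$$

So $\omega$ is a probability density, $E_\omega\rho=E_\omega\kappa=\gamma$, and

$$E_\omega[(\gamma-\rho)(\kappa-\gamma)]=\gamma^2-1/\bar T=\gamma^2\delta.\tag{7}$$

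*Step 1: $\xi:=E_\omega|\kappa-\gamma|\lesssim\delta$.* Let $g_1$ and $g_2$ be nondecreasing functions on $(0,1)$ with integral zero and integrable product. The function $J(t)=\int_t^1g_1$ is concave, vanishes at both ends, and has maximum $\frac12\int|g_1|$. Hence

$$\int g_1g_2=\int J\,dg_2\ \ge\ \frac12\int|g_1|\int\min(t,1-t)\,dg_2(t)\ \ge\ \frac14\int|g_1|\int|g_2|.$$

The last step uses that the Stieltjes integral is the mean absolute deviation of $g_2$ from its median. Both factors in (7) are nondecreasing with mean zero, so $\xi\,E_\omega|\rho-\gamma|\le4\gamma^2\delta$.

It remains to show that $E_\omega|\rho-\gamma|\gtrsim1$. From $\omega'=(\rho-\kappa)\omega$ we get $\sup\omega\le E_\omega\rho=\gamma$. So $\omega$ gives probability at least $1/2$ to the points at distance $1/(4\gamma)$ or more from $\rho^{-1}(\gamma)$. For an absolute constant $c>0$,

$$-\rho'(v)=\rho(v)[v+\rho(v)]\ge c\rho(v)/[1+\rho(v)].$$

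This holds because $v+\rho(v)$ is positive, tends to infinity as $v\to\infty$, and is asymptotic to $1/\rho(v)$ as $v\to-\infty$. Thus $|\rho'|\gtrsim1$ wherever $\rho\ge\gamma/2$, and $|\rho-\gamma|\gtrsim1$ at the points just described.

*Step 2: $\omega$ is close to its exponential counterpart.* Let

$$\omega_0(v)=\gamma\,\Phi(v)\exp(-\gamma v-\gamma^2/2).$$

This is the density of $Y-Z$ when $Y$ is exponential with rate $\gamma$ and $Z\sim N(\gamma,1)$ is independent of $Y$. It is log-concave, with standard deviation $\sigma_0=(1+\gamma^{-2})^{1/2}\lesssim1$.

Any log-concave density on the line satisfies $\int|h-\int h\omega_0|\,\omega_0\le C\sigma_0\int|h'|\,\omega_0$ for locally absolutely continuous, integrable $h$, with $C$ absolute (Bobkov, 1999). For $h=\omega/\omega_0$ we have $h'=(\gamma-\kappa)h$ below $v^*$ and $h=0$ above it. Hence $\int|\omega-\omega_0|\lesssim\xi$.

*Step 3: the density $\omega_1=\Phi\nu/\pi$ of $V$ is close to $\omega$.* Almost everywhere on $(-\infty,v^*)$ we have $0\le\kappa'=\kappa^2-\nu/W$. Therefore $\omega_1\le\bar T\kappa^2\omega$.

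Let $v_1=\sup\{v<v^*:\kappa(v)\le2\gamma\}$. Below $v_1$ we have $\kappa^2\le\gamma^2+3\gamma|\kappa-\gamma|$. Also $\bar T\gamma^2=1/(1-\delta)\le1+2\delta$. Thus

$$\int_{-\infty}^{v_1}(\omega_1-\omega)_+\le2\delta+3\bar R\xi.$$

If $v_1=v^*$, then $\omega_1$ has no mass above $v_1$. Otherwise $\kappa(v_1)=2\gamma$, and integration by parts gives

$$\int_{v_1}^{v^*}\omega_1=\bar T\Big[2\gamma\,\omega(v_1)+\int_{v_1}^{v^*}\rho\kappa\omega\Big].$$

Above $v_1$ we have $\kappa\le2(\kappa-\gamma)$, so

$$\omega(v_1)=\int_{v_1}^{v^*}(\kappa-\rho)\omega\le\int_{v_1}^{v^*}\kappa\omega\le2\xi.$$

Markov's inequality for $\kappa$ gives $\int_{-\infty}^{v_1}\omega\ge1/2$. Since $\rho$ decreases and has mean $\gamma$, it follows that $\rho\le2\gamma$ above $v_1$. The mass of $\omega_1$ above $v_1$ is therefore at most $8\bar R\xi$. Combining the three steps,

$$\tau:=\tfrac12\int|\omega_1-\omega_0|\lesssim\delta.$$

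*Step 4: information.* For $u\in\{\pm d^{-1/2}\}^d$, let $P_u$ be the law of $(X,Y)$ when $b=u$ and $\mu=-\gamma u$. This $\mu$ lies in $[-1,1]^d$ for large $d$. Under $Q_0$, let $X\sim N(0,I_d)$ and let $Y$ be an independent exponential variable with rate $\gamma$.

Under both laws, given $V$, the variable $Z=u'X+\gamma$ is standard normal conditioned on $Z>-V$. The component of $X$ orthogonal to $u$ is an independent standard normal vector under both. So the likelihood ratio is

$$L=\frac{\omega_1(V)}{\omega_0(V)}\le\frac{M^2}{\gamma}\exp(\gamma V+\gamma^2/2).$$

By Lemma 1 and (2), each fixed moment of $(\log L)_+$ under $P_u$ is $\lesssim1$. We have $E(1-1/L)_+=\tau$, and hence $P_u(L>2)\le2\tau$. Also $\log L\le2(1-1/L)$ when $1\le L\le2$. Hölder's inequality on $\{L>2\}$ now gives $E\log L\lesssim\tau^{1-\epsilon'}$ for every fixed $\epsilon'\in(0,1)$. Hence $\mathrm{KL}(P_u\|Q_0)\lesssim d^{-r}$.

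By the Gilbert–Varshamov bound there are at least $\exp(d/8)$ such vectors $u$ at mutual distance greater than one. If $u$ is uniform on them, its mutual information with the sample is at most $n\,\mathrm{KL}(P_u\|Q_0)=o(d)$. Fano's inequality completes the proof. ∎

## 5 A Lower Bound for Statistical Query Estimators

A *statistical query estimator with sample size $n$* submits $d^{O(1)}$ functions $q:\mathbb R^{d+1}\to[0,1]$, each of which may depend on the earlier answers. An answer is admissible if it is within

$$\max\big\{1/n,\ \sqrt{Eq\,(1-Eq)/n}\big\}$$

of $Eq=Eq(X,Y)$. This is the order of the error in a sample mean. The estimator may be randomized and may do unlimited computation with the answers, but it must work for all admissible answers. The Appendix shows that Theorem 2 also holds when (6) is implemented in this way.

**Theorem 4** *Fix $r\ge0$ and $\epsilon>0$. Suppose that $\eta\lesssim d^{-r}$ and $n\le d^{1+2r-\epsilon}$. For every statistical query estimator $\check b$, even one that uses $F$, there are parameters $(b,\mu)$ and admissible answers for which $\Pr(|\check b-b|\le1/2)\to0$. Assumption A3 is not required.*

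PROOF. Let $u$ and $v$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Let $P_u$ now be the law of $(X,Y)$ when $b=u$ and $\mu=-\lambda u$. Under $Q$, let $X\sim N(0,I_d)$ and let $Y$ be independent of $X$ with density $p$. The likelihood ratio is $L(u'x,y)$, where

$$L(z,y)=\frac{\phi(z+\lambda)\nu(y-z-\lambda)}{\pi\phi(z)p(y)}=1+\sum_{k\ge1}\zeta_k(y)h_k(z).$$

Since $\nu/\pi\le M^2$, we have $\int L(z,y)^2\phi(z)dz\le M^4\exp(\lambda^2)/p(y)^2$.

Put $\alpha=2+2r$ and $\mathcal Y=\{0\le y\le d^\alpha:p(y)\ge d^{-2\alpha}\}$. By Markov's inequality, the bound just given, and Lemma 2,

$$\Pr(Y\notin\mathcal Y)\lesssim d^{-\alpha},\qquad\sum_{k\ge1}E[\zeta_k(Y)^2I(Y\in\mathcal Y)]\lesssim d^{3\alpha},\qquad\|\zeta_k\|\lesssim d^{-r},\tag{8}$$

the last for each fixed $k$.

Fix a query $q$. Let $\bar q=E_Qq$ and $\sigma^2=\bar q(1-\bar q)\ge\operatorname{var}_Qq$. All bounds below are uniform in $q$. Up to an error of at most $2\Pr(Y\notin\mathcal Y)=o(1/n)$, the difference $E_{P_u}q-\bar q$ equals $\sum_{k\ge1}U_k(u)$, where

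$$U_k(u)=E_Q[(q-\bar q)\,I(Y\in\mathcal Y)\,\zeta_k(Y)\,h_k(u'X)].$$

For any family $g_u\in L^2(Q)$, the function $U(u)=\langle q-\bar q,g_u\rangle$ satisfies

$$E_uU^2=\langle q-\bar q,E_u[U(u)g_u]\rangle\le\sigma\,(E_uU^2)^{1/2}\,\big(E_{u,v}\langle g_u,g_v\rangle^2\big)^{1/4},$$

by two applications of the Cauchy–Schwarz inequality. We also have $E_Q[h_k(u'X)h_l(v'X)]=I(k=l)(u'v)^k$ and $E(u'v)^{2k}\le C_kd^{-k}$. With norms taken over $u$, these facts and (8) give, for fixed $k$ and $K$,

$$\|U_k\|_2\lesssim\sigma d^{-r-k/4},\qquad\Big\|\sum_{k>K}U_k\Big\|_2\lesssim d^{3\alpha/2-K/4}.$$

For $k=1$ we can do better. Here $U_1(u)=c'u$ with $|c|\le\sigma\|\zeta_1\|$, so $\|U_1\|_2\lesssim\sigma d^{-r-1/2}$.

The Bonami inequality states that a polynomial $U$ of degree at most $K$ in independent signs satisfies $\|U\|_j\le(j-1)^{K/2}\|U\|_2$ for $j\ge2$ (O'Donnell, 2014, Theorem 9.21). Hence, for fixed $K$ and $j$,

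$$\Big\|\sum_{k\le K}U_k\Big\|_j\lesssim\sigma d^{-r-1/2}\le\sigma d^{-\epsilon/2}n^{-1/2}.$$

Given any $c_0>0$, take $K$ and $j$ large and apply Markov's inequality to the two sums. Outside a set of $u$ of probability $d^{-c_0}$,

$$\Gamma:=|E_{P_u}q-\bar q|\le\frac{\sigma}{4\sqrt n}+\frac1{8n}.$$

Let $\sigma_u^2=E_{P_u}q\,(1-E_{P_u}q)$. Then $\sigma\le\sigma_u+\sqrt\Gamma$, and $\sqrt\Gamma/(4\sqrt n)\le\Gamma/2+1/(32n)$. It follows that $\Gamma\le\sigma_u/(2\sqrt n)+1/(2n)$. So $\bar q$ is an admissible answer under $P_u$.

Now answer $\bar q$ whenever it is admissible, and answer $E_{P_u}q$ otherwise. Compare this with the run in which every answer is $\bar q$. The queries and output of that run are independent of $u$. Taking $c_0$ large, a union bound shows that the two runs agree with probability tending to one. A vector independent of $u$ lies within $1/2$ of $u$ with probability tending to zero. The success probability averaged over $u$ therefore tends to zero. ∎

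## 6 Examples

Say that a class of estimators has *exponent* $\beta$ if, for each small $\epsilon>0$, some member is consistent at $n=\lceil d^{\beta+\epsilon}\rceil$ and none is at $n=\lceil d^{\beta-\epsilon}\rceil$. Members may use $F$ and the normalization $|b|=1$. By Theorems 2 and 4, statistical query estimators have exponent $1+2r$ whenever $\eta=d^{-r+o(1)}$.

All our examples have $\nu(v)\propto\exp(-v)\chi(v+1)$ for a function $\chi$ that vanishes below a point $-a$, with $a\to\infty$ and $a=o(\log d)$. Put $\tilde X=X-\mu-b$ and $\tilde Z=b'\tilde X$. Under $Q_1$, let $\tilde X\sim N(0,I_d)$ and let $Y$ be an independent standard exponential variable. Completing the square shows that the density of $(\tilde X,Y)$ with respect to $Q_1$ is proportional to

$$\chi(Y-\tilde Z).\tag{9}$$

In each example the normalizing constant in (9) tends to one, $\sup f$ and $EY$ are bounded, and $\pi$ is of order $\exp(-a)$. So A2 holds.

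### 6.1 Exponential Errors

Fix $r>0$ and consider two cases.

(i) $\chi(v)=I(v>-a)$, with $a=\sqrt{2r\log d}$. Here $-e$ is a shifted standard exponential variable, and only the intercept changes with $d$.

(ii) $\chi(v)=I(-a<v<\ell)$, with $a=(\log d)^{3/4}$ and $\ell=r\log d$. Here the exponential tail is cut off.

Both densities are log-concave, so A3 holds.

**Theorem 5** *In both cases $\delta=d^{-r+o(1)}$, and the exponents are as follows.*

| | Two moment estimator | Statistical query estimators | All estimators |
|---|---|---|---|
| Case (i) | $1+2r$ | $1+2r$ | $1+r$ |
| Case (ii) | $1+2r$ | $1+r$ | $1+r$ |

PROOF. Let $\theta_j=E_{Q_1}[Y^j\{1-\chi(Y-\tilde Z)\}]$. By (9),

$$1-\delta=(1-\theta_0)(1-\theta_2/2)/(1-\theta_1)^2.$$

In case (i), $\theta_j=\int_0^\infty y^j\exp(-y)\Phi(-a-y)dy$. Thus $\theta_0=d^{-r+o(1)}$. The integrand for $j=0$ has logarithmic derivative at most $-a$, so $\theta_1$ and $\theta_2$ are $o(\theta_0)$. Hence $\delta\sim\theta_0$. Also $E(\tilde Z|Y)=-\rho(Y+a)$, so $\eta\le\rho(a)\le d^{-r}$. Lemma 1 then gives $\eta=d^{-r+o(1)}$.

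In case (ii), the event $\tilde Z\ge Y+a$ contributes less than any power of $1/d$ to each $\theta_j$. The event $Y\ge\ell+\tilde Z$ contributes $(1+o(1))\ell^j\exp(1/2-\ell)$. Hence $\delta\sim\theta_2/2=d^{-r+o(1)}$.

To find $\eta$ in case (ii), note that given $Y=y$ the variable $\tilde Z$ is standard normal conditioned on $(y-\ell,y+a)$. Its mean exceeds $1/2$ for $y\in[\ell,\ell+1]$, a set of probability $\gtrsim d^{-r}$, while $E\tilde Z\to0$. So $\eta^2\gtrsim d^{-r}$. For $y\le\ell-a$ the conditional mean is smaller in absolute value than any power of $1/d$, and $\Pr(Y>\ell-a)\lesssim d^{-r}$. Hölder's inequality gives $\eta^2\lesssim d^{-r}$.

Theorems 1 to 4 now give every entry except the upper bound $1+r$ in case (i). For this, take $n=\lceil d^{1+r+\epsilon}\rceil$ and choose a unit vector $v$ to minimize

$$\max_i\{v'(X_i-\bar X)-Y_i\}.$$

Since $|\bar X-\mu-b|=o_p(1)$, the criterion equals $\max_i\{v'\tilde X_i-Y_i\}+o_p(1)$ uniformly in $v$. At $v=b$ it is at most $a+o_p(1)$.

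Fix $c\in(0,1)$ and let $v'b\le1-c$. Under $Q_1$ the event $\{a+2<v'\tilde X<a+3,\ Y<1\}$ has probability $\gtrsim d^{-r}$. On this event $\tilde Z$ is conditionally normal with mean at most $(1-c)(a+3)<a$. So $\tilde Z<a$ with conditional probability at least $1/2$, and the halfspace $\{v'\tilde x-y>a+1\}$ has probability $\gtrsim d^{-r}$ under the law of the data.

With probability tending to one, every halfspace in $\mathbb R^{d+1}$ of probability at least $Cd(\log n)/n$ contains an observation (Haussler and Welzl, 1987). So the criterion exceeds $a+1-o_p(1)$ for all such $v$ at once, and the minimizer is consistent. ∎

In case (i), $\tilde R$ is constant on a half line. To make it strictly increasing, multiply $f(t)$ by $\exp(-\varepsilon_dt^2)$ and renormalize. For fixed $d$, as $\varepsilon_d\downarrow0$, the law of the sample converges in total variation, and $\delta$ and $\eta$ converge. So Theorem 5 also holds under strict invertibility if $\varepsilon_d$ is small enough.

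### 6.2 Errors Without Invertibility

By Theorems 1 and 3, under A3 the two moment estimator is consistent at some polynomial sample size whenever any estimator is. Without A3, this can fail for all statistical query estimators together. Oscillating densities are a standard source of such examples; see Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021). Take $a=(\log d)^{3/4}$ and

$$\chi(v)=I(v>-a)\big[1+\tfrac14\cos(av)+\tfrac14\cos(\sqrt2\,av)\big].$$

The two frequencies are incommensurate, so the hazard is not periodic.

**Theorem 6** *For these errors and any fixed $\epsilon>0$, some estimator that uses $F$ is consistent at $n=\lceil d^{1+\epsilon}\rceil$. No statistical query estimator is consistent at any polynomial sample size.*

PROOF. Uniformly in $y\ge0$, we have $\int z\phi(z)\chi(y-z)dz=O(a\exp(-a^2/2))$ and $\int\phi(z)\chi(y-z)dz\ge1/4$. So $\eta$ is smaller than any power of $1/d$, and Theorem 4 applies with every $r$.

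Writing the cosines in (9) as complex exponentials gives, uniformly over unit vectors $v$,

$$E\exp\{ia(Y-v'\tilde X)\}=\tfrac18\exp(-a^2|v-b|^2/2)+o(1).$$

The sample analogue has Lipschitz constant $O_p(a\sqrt d)$ in $v$. Hoeffding's inequality on a $1/d$ net shows that it converges uniformly when $n/(d\log d)\to\infty$. Its modulus is unchanged when $\tilde X$ is replaced by $X$. The maximizer of that modulus is therefore an estimator, and it is consistent. ∎

## 7 Extensions and Conclusions

In the model of Section 2, and under invertibility, the denominator in Lewbel and Linton's formula measures the difficulty of the problem to within a square. For statistical query estimators, $\eta$ determines how much of that square can be recovered.

The lower bounds carry over to any larger model that contains ours. They therefore apply to average derivatives of a nonparametric $m$ and to the coefficients of a partly linear $m$, provided normal regressors are allowed.

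These costs are specific to truncation. With censored data, $\mu$ is estimated by the mean of all the regressors. Equation (3) with $\psi_0$ and $s=1/M$ has $E\psi_0'(Y)\gtrsim1$ by Jensen's inequality. So $d^{1+\epsilon}$ censored observations suffice for every $F$ satisfying A2.

Two questions are left open. Our upper bounds use normal regressors with known covariance, and we have not extended them to general designs. Theorem 4 concerns statistical query estimators, and we do not prove the same bound for all polynomial time algorithms.

## A Appendix

PROOF OF LEMMA 2. Since $p\le M$, we have $S(1/(2M))\ge1/2$, so $B(0)\gtrsim1$. By (3), $\lambda$ is the mean of $Z$ under the probability weights $\psi_0(Y)/B(0)$. Jensen's inequality and (2) give

$$\exp(\lambda^2)\le E\exp(\lambda Z)/B(0)\le M\exp(\lambda^2/2)/B(0).$$

Hence $\exp(\lambda^2)\lesssim1$.

The function $\psi=\psi_t-\psi_0B(t)/B(0)$ has $E\psi=0$, $E\psi'=D(t)$ and $E\psi^2\lesssim S(t)$. So (5) gives $\eta_0\lesssim\eta$.

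By Jensen's inequality and (2), each fixed absolute moment of $\zeta_k(Y)$ is $\lesssim1$. The last claim of the lemma can therefore fail only along a subsequence on which $\eta_0\le d^{-c}$ for some $c>0$. We assume this bound from now on.

Direct differentiation gives $-B'=A=s(S-B)$. Hence, with $\partial$ denoting the derivative,

$$H:=p-\lambda S=D-D'/s,\qquad(\partial+\lambda)p=H'.$$

Rodrigues' formula gives $\sqrt{k!}\,h_k(z-\lambda)\phi(z)=(-1)^k(\partial+\lambda)^k\phi(z)$. Convolving with $\nu/\pi$, we obtain

$$\sqrt{k!}\,\zeta_k\,p=(-1)^k(\partial+\lambda)^{k-1}H'.\tag{10}$$

From $0\le B\le S$, $B'=s(B-S)$ and (2), induction gives $|D^{(J)}|\lesssim\sqrt S$ for each fixed $J$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $J$ give, for $j<J$ and $h>0$,

$$|D^{(j)}(y)|\le C_J\Big(h^{-j}\sup_{[y,y+h]}|D|+h^{J-j}\sup_{[y,y+h]}|D^{(J)}|\Big).$$

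Take $h=\eta_0^{1/J}$. Since $S$ decreases, we get $|D^{(j)}|\lesssim\eta_0^{1-j/J}\sqrt S$. Choose $J>4(k+1)/\epsilon$ and put $\tau=\eta_0^{1-\epsilon/2}$. By (10), for large $d$,

$$|H|\le\tau\sqrt S,\qquad|\zeta_k|\,p\le\tau\sqrt S.\tag{11}$$

Since $\Pr(Y\le2M)\ge1/2$, there is a point at which $p\ge1/(4M)$. At that point $\lambda\ge\lambda S=p-H\ge1/(4M)-\tau$. Hence $\lambda\gtrsim1$.

Define $y_0$ by $S(y_0)=(2\tau/\lambda)^2$. On $[0,y_0]$, (11) gives $p\ge\lambda S/2$, so $y_0\lesssim\log(1/\tau)$. Therefore

$$\int_0^{y_0}\zeta_k^2\,p\le\tau^2\int_0^{y_0}\frac Sp\lesssim\tau^2\log(1/\tau).$$

Hölder's inequality gives

$$\int_{y_0}^\infty\zeta_k^2\,p\lesssim S(y_0)^{1-\epsilon/2}\lesssim\tau^{2-\epsilon}.$$

Thus $\|\zeta_k\|\lesssim\tau^{1-\epsilon/2}\le\eta_0^{1-\epsilon}$. ∎

PROOF OF THEOREM 2. Since $n\le d^{O(1)}$, the hypothesis implies $\eta\ge d^{-O(1)}$. Lemma 2 with $k=1$ then gives $\eta_0\gtrsim\eta$.

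Let $w(t)=[S(t)+1/n]^{1/2}$. By (2), clipping the coordinates of $X$ at $\pm\log d$ leaves the sample unchanged with probability tending to one. It changes expectations by less than any power of $1/d$. Bernstein's inequality and a union bound give, with probability tending to one and at every grid point,

$$|\hat S-S|+|\hat A-A|+|\hat B-B|+\max_j|\hat C_j-C_j|\lesssim w/\sqrt n.\tag{12}$$

The same bound holds for statistical queries. Submit $I(y>t)$, $\psi_t$, $\psi_t'/s$, and the positive and negative parts of $x_j\psi_t/\log d$ with $x_j$ clipped. Each has mean at most $S(t)$, and negative answers are replaced by zero. The rest of the proof uses only (12).

By (12), $\hat S+1/n$ and $w^2$ agree up to factors $d^{o(1)}$. By (3), $C=\mu B+bA$, so $A$, $B$ and each $|C_j|$ are $\lesssim S$. Write $\hat N(t)$ for the numerator of (6) evaluated at $t$. It follows that, on the grid,

$$|\hat\Delta-B(0)D|\lesssim w/\sqrt n,\qquad|\hat N-b\hat\Delta|\lesssim w\sqrt{d/n}.\tag{13}$$

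Choose $t^*$ with $|D(t^*)|\ge\eta_0\sqrt{S(t^*)}/2$. Since $|D|\lesssim S$, both $S(t^*)$ and $|D(t^*)|$ are $\gtrsim\eta^2\ge d/n$. In particular $S(t^*)\ge1/n$, and so $t^*\le Mn\le n^2$ by Markov's inequality.

The derivatives of $D$ and $S$ are $\lesssim1$ in absolute value. So the grid point nearest to $t^*$ satisfies $|D|/w\gtrsim\eta$. Because $\eta\ge\sqrt{d/n}$, the first bound in (13) and the definition of $\hat t$ give $|\hat\Delta(\hat t)|\gtrsim\eta\,w(\hat t)$. Dividing the second bound in (13) by this proves the theorem. ∎
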